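# "Self-MMSE" Denoising: The Self-Wiener Threshold Beyond Linear Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-Wiener (SW) filter is the optimal linear filter for its own output, and generalized SW (GSW) denoising equips it with a tunable threshold $\lambda$. We ask which componentwise denoisers are optimal for their own output among *all* gain functions. The answer is again governed by the SW formula, with the power of the data replaced by the width of its tail. Suppose that the normalized observations have tail $e^{-(1+o(1))t^2/r^2}$. For $r<2$ the only solution is zero. For $r>2$ there is a continuum of solutions, and the gain of each nonzero one tends to a root of the SW quadratic. We locate this threshold to second order. Retraining a denoiser on its own output collapses when $r<\lambda$ and does not when $r>\lambda$, where $\lambda$ is set by the initialization. In particular, every bounded signal collapses at every signal-to-noise ratio (SNR). For smooth heavy-tailed signal densities and small noise level $\sigma$, retraining instead converges geometrically. Its limit is within $O(\sigma^8)$ of the minimum mean-square error (MMSE), whereas GSW loses at least order $\sigma^4$.

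## I. Introduction

An optimal denoiser depends on the signal that it is meant to recover. An old remedy is to denoise once, treat the output as the truth, redesign the denoiser, and repeat. For linear filters this loop is well understood. Hillery and Chin [3] analyzed it for random images, Josse and Wager [4] for low-rank matrices, and Weiss and Nadler [2] for deterministic signals, under the name "self-Wiener" (SW) filtering. Its nonzero fixed points solve a quadratic equation and exist only when the observed amplitude is at least twice the noise level.

Weiss [1] recently turned the SW formula into a denoising rule, GSW, in which the threshold $2$ becomes a parameter $\lambda$. GSW is a nonlinear gain function, but the oracle behind it still multiplies by a constant. This suggests letting self-consistency choose the entire gain function. *Which denoisers are the MMSE denoiser for their own output, and does anything remain of the SW threshold?*

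The question has a practical counterpart. Iterative data refinement [5] trains a network on its own denoised images with fresh noise added, and its authors note that it lacks theoretical support. We study this loop with squared loss, exact training and componentwise rules. It differs from expectation-maximization [6], which averages whole posteriors and has the true prior as a fixed point. Other harmful effects of retraining on generated or reconstructed data are studied in [7], [8]. To our knowledge, the self-consistency equation considered here has been solved only for linear filters.

We obtain three results.

- *A sharp existence threshold.* Nonzero solutions appear when the tail of the data becomes twice as wide as that of the noise. We find the second-order term of this threshold and the large-amplitude gain of every solution.
- *The GSW threshold as a collapse threshold.* Under retraining, the large-amplitude gain converges to the GSW gain, and the GSW threshold decides whether the whole output vanishes.
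- *Convergence at high SNR.* For smooth heavy-tailed signal densities, retraining converges to a rule that is much closer to the MMSE than GSW is with any threshold.

Section II sets up the model, Section III states the results, and Section IV evaluates them on examples. Section V concludes, and the appendices contain the proofs.

## II. Problem Formulation

As in [1], we observe $y_n=x_n+\sigma\xi_n$ for $n=1,\dots,N$, with independent $\xi_n\sim\mathcal{CN}(0,1)$, and write $z_n\triangleq y_n/\sigma=\eta_n+\xi_n$. A *rule* is a measurable map $f:[0,\infty)\to[0,\infty)$. It acts on magnitudes and preserves phases:

$$\widehat x_n=y_n\,g(|z_n|),\qquad g(t)\triangleq f(t)/t. \tag{1}$$

We call $g$ its *gain*. The GSW rule with threshold $\lambda\ge2$ has gain

$$g_\lambda(t)=\tfrac12\left(1+\sqrt{1-4t^{-2}}\right)\ \text{ for } t>\lambda,\qquad g_\lambda(t)=0\ \text{ for } t\le\lambda. \tag{2}$$

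The mean-square error (MSE) of a rule depends on the signal only through the empirical law $G$ of the magnitudes $|\eta_n|$. It equals $N\sigma^2$ times the Bayes risk for the prior $Ae^{i\Theta}$, where $A\sim G$ and $\Theta$ is an independent uniform phase. As in compound decision theory [9], the oracle rule is therefore the posterior mean,

$$f_G\triangleq\tfrac12\psi_G',\qquad \psi_G(t)\triangleq\log\mathbb E\left[e^{-A^2}I_0(2At)\right], \tag{3}$$

where $I_\nu$ is the modified Bessel function.

Let $T$ denote the magnitude of a typical observation. For a finite record, $T$ is drawn uniformly from $|z_1|,\dots,|z_N|$. Unless stated otherwise, we use the long-record model $T=|\eta+\xi|$, where $\eta=x/\sigma$ is random and independent of $\xi$. Then $T$ has a continuous density $p$ that is positive on $(0,\infty)$. We say that the data have *tail level* $r\in[1,\infty]$ if

$$-t^{-2}\log p(t)\to r^{-2}\qquad(t\to\infty). \tag{4}$$

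Pure noise has $r=1$, and zero-mean circular Gaussian data have $r^2=\mathbb E T^2$.

## III. "Self-MMSE" Denoising

### A. Definition and Intuition

The output magnitudes of a rule $f$ are distributed as $f(T)$. The oracle rule for that output is

$$\Phi f\triangleq f_G,\qquad G=\text{law of }f(T). \tag{5}$$

We call $f$ *self-MMSE* if $\Phi f=f$. *Retraining* from an initial gain $\alpha\in(0,1]$ is the iteration

$$f_0(t)=\alpha t,\qquad f_{k+1}=\Phi f_k. \tag{6}$$

Every round denoises the original observations, and $\alpha=1$ starts from least squares.

If the oracle is restricted to constant gains, (6) becomes

$$\gamma_0=\alpha,\qquad \gamma_{k+1}=\frac{\gamma_k^2}{\gamma_k^2+r^{-2}}, \tag{7}$$

with $r^2$ read as the power $\mathbb ET^2$. For a single coefficient this is the iteration of [2]. Its nonzero fixed points solve the SW quadratic $\gamma(1-\gamma)=r^{-2}$, whose roots for $r\ge2$ are

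$$g_\pm\triangleq\tfrac12\left(1\pm\sqrt{1-4r^{-2}}\right).$$

**Remark 1 (Relation to GSW).** Associate with $\alpha$ the threshold

$$\lambda\triangleq\begin{cases}1/\sqrt{\alpha(1-\alpha)},&\alpha<1/2,\\ 2,&\alpha\ge1/2.\end{cases} \tag{8}$$

The map in (7) is monotone, and $\gamma_{k+1}-\gamma_k$ has the sign of $\gamma_k(1-\gamma_k)-r^{-2}$. Hence $\gamma_k\to g_\lambda(r)$ whenever $r\ne\lambda$. Tuning the GSW threshold thus amounts to choosing the initialization.

The unrestricted problem works differently. A posterior mean is smaller than the largest amplitude that it averages. The value $f(t)$ can therefore be sustained only by the outputs of observations larger than $t$, and these need still larger ones. This is why the tail of $T$ takes the place of its power.

### B. Self-Consistent Rules

Define

$$V_c(t)\triangleq t^2\left(\frac14+\frac{c}{\log^2t}\right).$$

**Proposition 1 (Threshold).**

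(a) *Let $T$ have any law. If $\Pr(T>t)\le e^{-V_c(t)}$ for some $c>1/16$ and all large $t$, then $f=0$ is the only self-MMSE rule.*

(b) *If $p(t)\ge e^{-V_c(t)}$ for some $c<1/16$ and all large $t$, then there is a continuum of self-MMSE rules.*

*In particular, (a) applies when $r<2$, and (b) applies when $r>2$.*

*Proof sketch.* For (a), observations above $t$ must carry a polynomial share of the posterior at $t$. Hölder's inequality turns this into a discrete Riccati inequality with no bounded solution. For (b), we solve truncated problems and use a barrier to keep their solutions away from zero. Appendix B gives the proof.

**Proposition 2 (Large-amplitude gain).** *Let $2\le r<\infty$. As $t\to\infty$, the gain of every nonzero self-MMSE rule converges to $g_-$ or to $g_+$. If $r>2$, both limits occur.*

*Proof sketch.* Two opposite inequalities confine $\psi_G(t)/t^2$ to $[g_-,g_+]$ and push it out of the interior. See Appendix C.

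Thus the SW threshold and the SW quadratic both persist without assuming a linear filter or a Gaussian signal.

### C. Retraining

**Proposition 3 (Collapse threshold).** *Let the data have tail level $r\neq\lambda$, with $\lambda$ as in (8), and define $\gamma_k$ by (7) using this $r$.*

(a) *For every $k$, $f_k(t)/t\to\gamma_k$ as $t\to\infty$. Consequently,*

$$\lim_{k\to\infty}\ \lim_{t\to\infty}\frac{f_k(t)}{t}=g_\lambda(r).$$

(b) *If $r<\lambda$, there are $C<\infty$ and $\varrho<1$ such that $f_k(t)\le C\varrho^k(1+t)$ for all $k$ and $t$. In particular, the output power $\mathbb E[f_k(T)^2]$ tends to zero.*

(c) *If $r>\lambda$, then $\limsup_k\mathbb E[f_k(T)^2]>0$.*

*Proof sketch.* Part (a) is a Laplace estimate. Below the threshold, $\Phi$ eventually shrinks a weighted norm by a fixed factor. Above it, any large region of small gain is invaded from the tail at a geometric speed. See Appendix D.

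Part (c) excludes collapse but does not assert convergence. The next result gives convergence at high SNR.

**Proposition 4 (High-SNR performance).** *Let $x$ have a fixed, positive, circularly symmetric $C^3$ density $q$, with $|\nabla^jq|/q$ bounded for $j=1,2,3$. Let $f^\star$ be the true MMSE rule, take $\alpha=1$, and fix $\varrho\in(2/e,1)$. For all sufficiently small $\sigma$, retraining converges to a self-MMSE rule $f_\infty$, and*

$$\sup_t|f_k(t)-f_\infty(t)|\le C\sigma\varrho^k,\qquad \sup_t|f_\infty(t)-f^\star(t)|\le C\sigma^3 .$$

*The per-coefficient MSE of $f_\infty$ exceeds the MMSE by at most $C\sigma^8$. That of GSW exceeds it by at least $\sigma^4/C$, for every $\lambda\ge2$. Here $C$ depends only on $q$ and $\varrho$.*

*Proof sketch.* For small $\sigma$, the linearization of $\Phi$ is close to a convolution whose frequency response has maximum $2/e$. The true MMSE rule is a fixed point up to $O(\sigma^3)$. See Appendix E.

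**Remark 2 (Finite records).** For independent, identically distributed coefficients, each fixed iterate converges almost surely to its long-record version as $N\to\infty$. This follows by induction from Lemma 1(iv) below.

In the opposite order of limits, every record collapses. Let $t_*=\max_n|z_n|$ and $u_k=2t_*f_k(t_*)$. By (9) and (10) below,

$$u_{k+1}\le u_k-\frac{u_k}{2u_k+1}.$$

The concave function $2u+\log u$ therefore drops by at least $1$ in each round, so $f_k(t_*)\le t_*e^{4t_*^2-k}$.

**Remark 3 (Real-valued case).** For real data and odd rules, scale the noise to variance $1/2$ and replace $I_0,I_1$ by $\cosh,\sinh$. The proofs of Propositions 1(b) and 3 are unchanged. Those of Propositions 1(a) and 2 use inequality (9), which fails for $\tanh$, so we claim these two results only for complex data.

## IV. Examples

The following thresholds are consequences of (7) and Proposition 3 with $\alpha=1$. No simulation is involved. The first row is the long-record version of the experiment in [1].

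| Signal | Tail level $r^2$ | Threshold on $\tau^2/\sigma^2$, constant gain | Threshold on $\tau^2/\sigma^2$, MMSE rule |
|---|---|---|---|
| 1% nonzero, magnitude $\tau$ | $1$ | 300 (24.8 dB) | always collapses |
| 1% nonzero, $\mathcal{CN}(0,\tau^2)$ | $1+\tau^2/\sigma^2$ | 300 (24.8 dB) | 3 (4.8 dB) |
| all entries $\mathcal{CN}(0,\tau^2)$ | $1+\tau^2/\sigma^2$ | 3 (4.8 dB) | 3 (4.8 dB) |

- A finite mixture of laws $\mathcal{CN}(\mu_j,\tau_j^2)$ has $r^2=1+\max_j\tau_j^2/\sigma^2$. Its collapse threshold is $\max_j\tau_j^2=(\lambda^2-1)\sigma^2$, whatever the means and weights.
- Every bounded signal has $r=1$, so it collapses at every SNR.
- For the Gaussian signal in the last row, the iterates stay linear, and we recover the known theory. Even there, Proposition 1 shows that the two linear solutions $g_\pm t$ are accompanied by a continuum of nonlinear ones.
- Proposition 4 covers, for instance, $q(x)\propto e^{-\sqrt{1+|x|^2}}$ and circular Student densities.

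## V. Conclusion

The SW quadratic and the GSW threshold govern self-consistency for arbitrary gain functions, once power is replaced by tail level. This replacement can raise or lower the SNR needed to avoid collapse. A nonlinear denoiser can sustain a rare Gaussian component that a constant gain would erase, but it cannot sustain any bounded signal. Two questions remain open: whether retraining converges just above the threshold, and whether the threshold persists for rules that act jointly on several coefficients.

## Appendix A: Auxiliary Lemmas

Let $\beta\triangleq I_1/I_0$. Its derivative $\beta'(u)=1-\beta/u-\beta^2$ is a variance, so $\beta$ is increasing and $2(1-\beta)\ge1-\beta^2\ge\beta/u$. This gives the standard bound (cf. [10])

$$1-\beta(u)\ge\frac1{2u+1}. \tag{9}$$

Let $\mathbb E_t$ and $\Pr_t$ refer to the posterior law, obtained by reweighting with $e^{2tA\cos\Theta-A^2-\psi_G(t)}$. Then

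$$f_G(t)=\mathbb E_t[A\cos\Theta]=\mathbb E_t[A\,\beta(2At)]. \tag{10}$$

We also write $b(G)\triangleq-\psi_G(0)\ge0$ and $\chi_G(t)\triangleq\log\mathbb E\,e^{2At-A^2}$.

**Lemma 1.** *For every $G$, with $b=b(G)$:*

(i) *$\psi_G$ is convex and $-b\le\psi_G(t)\le t^2$. Moreover $f_G(0)=0$, and $f_G$ is strictly increasing unless $A=0$ almost surely.*

(ii) *$\mathbb E_tA^2\le(2t+\sqrt b)^2$. Hence $f_G(t)\le2t+\sqrt b$ and $0\le f_G'(t)\le2(2t+\sqrt b)^2$.*

(iii) *$0\le\chi_G(t)-\psi_G(t)\le C+\log\big(1+2t(2t+\sqrt b)\big)$, with an absolute constant $C$.*

(iv) *Weak convergence of $G$ implies pointwise convergence of $\psi_G$ and locally uniform convergence of $f_G$.*

*Proof.* Part (i) follows from $1\le I_0(u)\le e^u$ and $f_G'=2\operatorname{Var}_t(A\cos\Theta)$.

For (ii), put $m^2=\mathbb E_tA^2$. Relative entropy is nonnegative, so

$$0\le\mathbb E_t[2tA\cos\Theta-A^2]-\psi_G(t)\le2tm-m^2+b.$$

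Thus $m\le2t+\sqrt b$.

The same argument bounds the mean of $A$ under the weight $e^{2At-A^2-\chi_G(t)}$. Under that weight, $e^{\psi_G-\chi_G}$ is the mean of $e^{-2At}I_0(2At)$. Since $e^{-u}I_0(u)\ge e^{-C}/(1+u)$, Jensen's inequality gives (iii).

For (iv), the functions $e^{-A^2}I_0(2At)$ and $Ae^{-A^2}I_1(2At)$ are bounded and continuous in $A$. Monotonicity of $f_G$ makes the convergence locally uniform. ∎

Define

$$v_-(t)\triangleq-t^{-2}\log\Pr(T>t),\qquad v_+(t)\triangleq-t^{-2}\log\min_{|s-t|\le1}p(s).$$

Under (4), both tend to $\kappa\triangleq r^{-2}$. Let $\mathcal F_b$ be the class of $C^1$ rules with $f(0)=0$ and $0\le f'(t)\le2(2t+\sqrt b)^2$. By Lemma 1, $f_G\in\mathcal F_{b(G)}$.

**Lemma 2.** *There is $b_0\ge1$, depending only on $p$, with the following property. Let $b\ge b_0$, $f\in\mathcal F_b$ and $1\le L\le\infty$. Let $G$ be the law of a nonnegative variable that equals $f(T)$ on $\{T\le L\}$. Then $b(G)<b$. If $b=b_0$, then for each $\theta>0$ and all $t$ with $2\le t\le L$,*

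$$\psi_G(\theta t)\ge2\theta tf(t)-f(t)^2-v_+(t)t^2-C_\theta t, \tag{11}$$

*where $C_\theta$ depends only on $\theta$ and $p$.*

*Proof.* We have $f\le1$ on $[0,\delta]$, where $\delta=\frac12(2+\sqrt b)^{-2}$. Since $\eta+\xi$ has a positive continuous density, $\Pr(T\le\delta)$ is at least a constant times $\delta^2$. Hence $b(G)\le C+4\log(2+\sqrt b)$, which is less than $b$ for all large $b$. This defines $b_0$.

Next take $\delta=\frac12(2t+\sqrt{b_0})^{-2}$. The interval $[t-\delta,t]$ has probability at least $\delta e^{-v_+(t)t^2}$, and on it $f(t)-1\le f\le f(t)$. Restrict the expectation defining $\chi_G(\theta t)$ to this interval and apply Lemma 1(iii). ∎

In particular, $\Phi$ maps $\mathcal F_{b_0}$ into itself, and this class contains $f_0$. Along an orbit of $\Phi$, we write $\psi_{k+1}$ for $\psi_G$ with $G$ the law of $f_k(T)$.

**Lemma 3.** *Let $r>2$. There are $t_0,c_0>0$ with the following property. If an orbit $f_{k+1}=\Phi f_k$ in $\mathcal F_{b_0}$ satisfies $\liminf_{t\to\infty}f_k(t)/t>1/2$ for all large $k$, then $f_k(t_0)>c_0$ for infinitely many $k$.*

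*Proof.* Since $\kappa<1/4$, we can choose $\theta\in(0,1)$ with $\theta-\frac14-\kappa>\theta^2/2$. By (11), there is $t_0$ such that

$$t\ge t_0,\quad f_k(t)=t/2\quad\Longrightarrow\quad\psi_{k+1}(\theta t)>(\theta t)^2/2. \tag{12}$$

Put $c_0=\theta t_0/4$, and suppose that $f_k(t_0)\le c_0$ for all large $k$. For large $k$, continuity gives a smallest $\ell_k\ge t_0$ with $f_k(\ell_k)=\ell_k/2$. We have $f_k\le c_0$ on $[0,t_0]$ and $f_k(t)\le t/2$ on $[t_0,\ell_k]$. Therefore

$$\psi_k(s)\le2\int_0^sf_k\le s^2/2\qquad\text{for }\theta t_0\le s\le\ell_k.$$

Comparing this bound at index $k+1$ with (12) at $t=\ell_k$ gives $\ell_{k+1}<\theta\ell_k$. This cannot hold for all large $k$, because $\ell_k\ge t_0$. ∎

## Appendix B: Proof of Proposition 1

*A Riccati inequality.* Let $f\ne0$ be self-MMSE. Put $A=f(T)$, and drop the subscript $G$. By Lemma 1, $f$ is strictly increasing. Splitting (10) at $T=t$ gives

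$$f(t)\le f(t)\,\beta(2tf(t))+\mathbb E_t[A\mathbf 1_{T>t}].$$

By (9), $\mathbb E_t[A\mathbf 1_{T>t}]\ge1/(4t+1/f(1))$ for $t\ge1$. Cauchy–Schwarz and Lemma 1(ii) then give $\Pr_t(T>t)\ge t^{-4}/C$. In particular $T$ is unbounded, and

$$\psi(t)\le\log\mathbb E\left[e^{2At-A^2}\mathbf 1_{T>t}\right]+O(\log t). \tag{13}$$

Let $a(t)\triangleq\psi(t)/t^2\in[-b/t^2,1]$. Put $w=ta(t)$ and $\vartheta=1/(t+1-w)\in(0,1]$. Since $t=(1-\vartheta)(t+1)+\vartheta w$ and $2Aw-A^2\le w^2$,

$$2At-A^2\le(1-\vartheta)\big(2A(t+1)-A^2\big)+\vartheta w^2.$$

Apply Hölder's inequality in (13), followed by Lemma 1(iii):

$$\psi(t)\le(1-\vartheta)\psi(t+1)+\vartheta\big(w^2-v_-(t)t^2\big)+O(\log t).$$

Multiplying by $1/\vartheta=O(t)$ and rearranging,

$$(t-w)\big(\psi(t+1)-\psi(t)\big)\ge\psi(t)-w^2+v_-(t)t^2-O(t\log t).$$

The quantity

$$ta'(t)=2\big(g(t)-a(t)\big) \tag{14}$$

is bounded for $t\ge1$. Hence $\psi(t+1)-\psi(t)=t^2\big(a(t+1)-a(t)\big)+2ta(t)+O(1)$. Substituting this and dividing by $t^2$, we obtain

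$$\big(1-a(t)\big)\,t\,\big(a(t+1)-a(t)\big)\ge v_-(t)-a(t)\big(1-a(t)\big)-O\!\left(\frac{\log t}{t}\right). \tag{15}$$

*Part (a).* The argument is a discrete form of Kneser's oscillation test [11]. Suppose that a nonzero solution exists. Put $d_n=a(n)-\frac12$ and fix $c'\in(1/16,c)$. For large integers $n$, (15) gives

$$(1-a(n))\,n\,(d_{n+1}-d_n)\ge d_n^2+c'/\log^2n .$$

Thus the bounded sequence $d_n$ eventually increases. Its limit is zero, because $\sum1/n$ diverges. Hence $1-a(n)\to1/2$, and $m_n\triangleq d_n\log n\le0$ for large $n$. On the other hand,

$$m_{n+1}-m_n\ge(d_{n+1}-d_n)\log n+\frac{d_n}{n}\ge\frac{(2-o(1))(m_n^2+c')+m_n}{n\log n}\ge\frac{2c'-\frac18-o(1)}{n\log n}.$$

The right side has a divergent sum, so $m_n\to+\infty$. This is a contradiction.

*Part (b).* Define the barrier

$$W(t)\triangleq t^2\left(\frac12-\frac1{4\log t}\right).$$

Direct differentiation gives

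$$tW'-\tfrac14W'^2-W=t^2\left(\frac14+\frac{1}{16\log^2t}+O(\log^{-3}t)\right). \tag{16}$$

Since $c<1/16$, this exceeds $v_+(t)t^2+Ct$ for any fixed $C$ and all large $t$.

Take $L$ large and put $s_L=W'(L)/2\in(0,L)$. For a continuous $f:[0,L]\to[0,L]$ and $s\in[0,s_L]$, let $G$ be the law of

$$f(T)\mathbf 1_{T\le L}+s\,\mathbf 1_{T>L}.$$

Let $\Phi_{L,s}f$ be the restriction of $f_G$ to $[0,L]$. This function takes values in $[0,L]$, is $2L^2$-Lipschitz, and depends continuously on $(f,s)$. Schauder's theorem therefore gives a fixed point of $\Phi_{L,s}$. Every such fixed point has $b(G)<b_0$, since otherwise Lemma 2 applied to $f_G$ would give $b(G)<b(G)$.

If $s=0$, the only fixed point is zero. Indeed, its maximum $M$ satisfies $M\le M\beta(2ML)$ by (10).

If $s=s_L$, consider $D=\psi_G-W$ on $[t_1,L]$, where $t_1$ is large and independent of $L$.

- At an interior critical point of $D$ we have $f=W'/2$. There $D>0$, by (16) and by (11) with $\theta=1$.
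- The atom at $s_L$ has mass at least $e^{-v_+(L)L^2}$. Lemma 1(iii) and (16) therefore give $D(L)>0$.
- At the left endpoint, $D(t_1)\ge-b_0-W(t_1)$.

Considering the minimum of $D$, we conclude that

$$\psi_G\ge W-C\quad\text{on }[t_1,L], \tag{17}$$

with $C$ independent of $L$. Since $\psi_G(t)\le2tf(t)$, every sufficiently large fixed $t_2$ satisfies $f(t_2)\ge1$ whenever $L\ge t_2$.

Now fix $\mu\in(0,1)$ and apply Schauder's theorem to

$$(f,s)\mapsto\big(\Phi_{L,s}f,\ \Pi(s+\mu-f(t_2))\big),$$

where $\Pi$ is the projection onto $[0,s_L]$. At a fixed point, $s=0$ would require $f(t_2)\ge\mu$, and $s=s_L$ would require $f(t_2)\le\mu$. Both were excluded above. Hence $s$ is interior and $f(t_2)=\mu$.

Finally, let $L\to\infty$. The fixed points are uniformly Lipschitz on compact sets and vanish at zero, so a subsequence converges locally uniformly to a rule $f$. The corresponding laws converge weakly to the law of $f(T)$. By Lemma 1(iv), $\Phi f=f$. We have obtained a self-MMSE rule with $f(t_2)=\mu$ for every $\mu\in(0,1)$. ∎

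## Appendix C: Proof of Proposition 2

Keep the notation of Appendix B, and fix $\delta>0$. By (15), $a(n+1)-a(n)$ is at least a positive constant times $1/n$ whenever $n$ is large and $a(n)\notin[g_--\delta,g_++\delta]$. The function $a$ is bounded, and $a'(t)\to0$ by (14). Therefore all its limit points lie in $[g_-,g_+]$.

Lemma 2 shows that $f\in\mathcal F_{b_0}$, exactly as for the truncated problem. Then (11) with $\theta=1$ gives

$$2g(t)-g(t)^2\le a(t)+\kappa+o(1). \tag{18}$$

Since $\kappa=g_-g_+<1-g_+$, this excludes $g(t)=1$ for large $t$. If $g>1$ held for all large $t$, then $\liminf a\ge1$, which is also impossible. By continuity, $g(t)<1$ eventually.

Suppose that $t$ is large and $a(t)$ lies in a fixed compact subinterval of $(g_-,g_+)$. There $a(1-a)-\kappa$ is bounded away from zero, so (18) gives $2g-g^2\le2a-a^2-\delta'$ for some $\delta'>0$. The function $2u-u^2$ is increasing and $2$-Lipschitz on $[0,1]$, so $ta'(t)\le-\delta'$ by (14).

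Thus $a$ leaves each such subinterval downward and cannot cross it upward. It follows that $a$ converges to $g_+$ or to $g_-$. By convexity,

$$\frac{\psi(t)-\psi(t-\epsilon t)}{2\epsilon t^2}\le g(t)\le\frac{\psi(t+\epsilon t)-\psi(t)}{2\epsilon t^2}. \tag{19}$$

Letting $t\to\infty$ and then $\epsilon\to0$ shows that $g$ has the same limit as $a$.

Now let $r>2$. Passing to the limit in Appendix B with $s=s_L$ gives a self-MMSE rule that satisfies (17) on $[t_1,\infty)$. Its limiting gain is at least $1/2$, so it equals $g_+$.

For the other root, choose $t_2\ge t_0$ and $\mu<\min(1,c_0)$, with $t_0,c_0$ from Lemma 3. That lemma, applied to a constant orbit, shows that the rule with $f(t_2)=\mu$ cannot have limiting gain $g_+$. ∎

## Appendix D: Proof of Proposition 3

*Part (a).* Assume that $f_k(t)/t\to\gamma_k>0$. Inequality (11) with $\theta=(\gamma_k^2+\kappa)/\gamma_k$ gives

$$\liminf_{t\to\infty}\psi_{k+1}(t)/t^2\ge\gamma_{k+1}.$$

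If $\kappa=0$, the matching upper bound is Lemma 1(i). Otherwise, $A=f_k(T)$ satisfies $\mathbb Ee^{cA^2}<\infty$ for $0<c<\kappa/\gamma_k^2$. Since $2At-A^2\le t^2/(1+c)+cA^2$, we get

$$\limsup_{t\to\infty}\psi_{k+1}(t)/t^2\le1/(1+c).$$

Let $c\uparrow\kappa/\gamma_k^2$ and apply (19). This proves the induction step, and Remark 1 identifies the limit in $k$.

*Part (b).* Here $\kappa>0$ and $\gamma_k\to0$. For some $k=K$ we therefore have

$$f_k(t)\le\epsilon t+B,\qquad\text{with }\epsilon\le\kappa/16\text{ and }B\ge1. \tag{20}$$

Assume (20) at an index $k$. Take $A=f_k(T)$ and put $m^2=\mathbb E_tT^2$. The posterior has relative entropy at most $2t\,\mathbb E_tA+b_0$. The Gibbs variational inequality gives

$$\tfrac\kappa2m^2\le2t(\epsilon m+B)+b_0+\log\mathbb Ee^{\kappa T^2/2}.$$

Consequently,

$$m\le t/4+2\sqrt{Bt/\kappa}+C\le t/2+C_1B,$$

where $C_1$ depends only on $p$. By (10),

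$$f_{k+1}(t)\le\epsilon m+B\le\tfrac\epsilon2t+B(1+C_1\epsilon).$$

The slopes halve and the intercepts stay bounded. Thus (20) holds for all $k\ge K$ with a single intercept $\bar B$. With $R=4C_1\bar B$, we have $m\le t/2+R/4$ for all these $k$.

We finish with a weighted norm, in the manner of [12]. Set

$$\delta=\tfrac14\Big(1-\beta\big(2R(2R+\bar B)\big)\Big)>0,\qquad \|f\|=\sup_t\frac{f(t)}{1+\delta t/R}.$$

For $t\ge R$ we have $m\le3t/4$, so

$$\frac{f_{k+1}(t)}{1+\delta t/R}\le\|f_k\|\,\frac{1+3\delta t/(4R)}{1+\delta t/R}\le\|f_k\|\,\frac{1+3\delta/4}{1+\delta}.$$

For $t\le R$ we have $m\le R$, so $\Pr_t(T\le2R)\ge3/4$. On that event, $\beta(2At)\le1-4\delta$. Hence

$$f_{k+1}(t)\le\|f_k\|\big(\mathbb E_t\beta(2At)+\delta m/R\big)\le(1-2\delta)\|f_k\|.$$

Therefore $\|f_k\|$ decays geometrically for $k\ge K$. The earlier iterates have finite norm by part (a).

*Part (c).* Here $r>2$ and $\gamma_k\to g_+>1/2$. By Lemma 3 and the monotonicity of $f_k$,

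$$\mathbb E[f_k(T)^2]\ge c_0^2\Pr(T\ge t_0)>0$$

for infinitely many $k$. ∎

## Appendix E: Proof of Proposition 4

Identify $\mathbb C$ with $\mathbb R^2$, and write the density of $\eta+\xi$ as $e^{-U}$. It is the convolution of $\sigma^2q(\sigma\,\cdot)$ with a Gaussian, so $|\nabla^je^{-U}|\le C\sigma^je^{-U}$. It follows that $\|\nabla^jU\|_\infty\le C\sigma^j$ for $j=1,2,3$.

Write $f_k(|z|)z/|z|=z+h_k(z)$. Then $h_0=0$, and Bayes' formula gives $h_{k+1}=\mathcal Th_k$, where

$$\mathcal Th(z)=\frac{\int\big(w+h(z+w)\big)e^{E_h(z,w)}\,dw}{\int e^{E_h(z,w)}\,dw},$$

$$E_h(z,w)=-|w+h(z+w)|^2+U(z)-U(z+w).$$

We regard $\mathcal T$ as a map on bounded continuous vector fields.

*Contraction.* For $\|h\|_\infty\le1$ and $\sigma\le1$, both integrands and their first two derivatives in $h$ are bounded by $Ce^{-|w|^2/2}$. The denominator is bounded below. Moreover, $|e^{U(z)-U(z+w)}-1|\le C\sigma|w|e^{C|w|}$. Hence

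$$\|\mathcal T0\|_\infty\le C\sigma,\qquad\|D\mathcal T(h)-\mathcal L\|\le C(\sigma+\|h\|_\infty), \tag{21}$$

where $\mathcal L$ is the derivative at $h=0$ for constant $U$:

$$\mathcal Lh(z)=\frac1\pi\int(I-2ww^{\mathsf T})\,h(z+w)\,e^{-|w|^2}\,dw .$$

The convolution $\mathcal L^j$ has frequency response

$$M_j(\omega)=\tfrac12\omega\omega^{\mathsf T}e^{-|\omega|^2/4}\left(\tfrac12|\omega|^2e^{-|\omega|^2/4}\right)^{j-1}.$$

The expression in parentheses has maximum $2/e$ and bounded derivatives. By Cauchy–Schwarz and Plancherel, the kernel of $\mathcal L^j$ has $L^1$ norm at most $C\|M_j\|_{H^2}\le Cj^2(2/e)^j$.

Choose $\varrho'\in(2/e,\varrho)$. The norm $\|h\|_*=\sup_{j\ge0}(\varrho')^{-j}\|\mathcal L^jh\|_\infty$ is equivalent to the supremum norm, and $\mathcal L$ has operator norm at most $\varrho'$ in it. By (21), for small $\sigma$ the map $\mathcal T$ is a $\varrho$-contraction of a fixed small $\|\cdot\|_*$-ball about zero into itself. Its fixed point $h_\infty$ satisfies $\|h_k-h_\infty\|_\infty\le C\sigma\varrho^k$.

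*Accuracy.* By Tweedie's formula, the true MMSE rule corresponds to $h^\star=-\frac12\nabla U$, which lies in the same ball. Fix $z$ and put $S=\nabla^2U(z)$. Taylor expansion gives

$$E_{h^\star}(z,w)=-|w|^2+\tfrac12w^{\mathsf T}Sw-\tfrac14|\nabla U(z)|^2+O\big(\sigma^3(1+|w|^3)\big),$$

$$w+h^\star(z+w)-h^\star(z)=\big(I-\tfrac12S\big)w+O(\sigma^3|w|^2).$$

The first expansion, together with $e^{E_{h^\star}}\le Ce^{-|w|^2/2}$, shows that the weights at $w$ and $-w$ differ by at most $C\sigma^3(1+|w|^3)e^{-|w|^2/2}$. The leading term of the second expansion is odd in $w$. Therefore $\|\mathcal Th^\star-h^\star\|_\infty\le C\sigma^3$, and the contraction gives $\|h_\infty-h^\star\|_\infty\le C\sigma^3$.

*MSE.* By orthogonality, the excess MSE of a rule $f$ is $\sigma^2\,\mathbb E|f(T)-f^\star(T)|^2$. For $f_\infty$ this is at most $C\sigma^8$. Every GSW rule vanishes on $[1,2]$, where $f^\star\ge1/2$ for small $\sigma$. Since $\Pr(1\le T\le2)\ge\sigma^2/C$, the excess MSE of GSW is at least a positive constant times $\sigma^4$. ∎

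## References

[1] A. Weiss, "GSW: Generalized 'self-Wiener' denoising," arXiv:2603.27763, 2026.

[2] A. Weiss and B. Nadler, "'Self-Wiener' filtering: Data-driven deconvolution of deterministic signals," arXiv:2007.10164.

[3] A. D. Hillery and R. T. Chin, "Iterative Wiener filters for image restoration," *IEEE Trans. Signal Process.*, vol. 39, 1991.

[4] J. Josse and S. Wager, "Bootstrap-based regularization for low-rank matrix estimation," *J. Mach. Learn. Res.*, vol. 17, 2016.

[5] Y. Zhang, D. Li, K. L. Law, X. Wang, H. Qin, and H. Li, "IDR: Self-supervised image denoising via iterative data refinement," in *Proc. CVPR*, 2022.

[6] N. Laird, "Nonparametric maximum likelihood estimation of a mixing distribution," *J. Amer. Statist. Assoc.*, vol. 73, 1978.

[7] I. Shumailov *et al.*, "AI models collapse when trained on recursively generated data," *Nature*, vol. 631, 2024.

[8] A. Siahkoohi and S. Alemohammad, "Priors learned from legacy reconstructions inherit undetectable overconfidence," arXiv:2607.21721, 2026.

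[9] H. Robbins, "Asymptotically subminimax solutions of compound statistical decision problems," in *Proc. 2nd Berkeley Symp. Math. Statist. Probab.*, 1951.

[10] D. E. Amos, "Computation of modified Bessel functions and their ratios," *Math. Comp.*, vol. 28, 1974.

[11] A. Kneser, "Untersuchungen über die reellen Nullstellen der Integrale linearer Differentialgleichungen," *Math. Ann.*, vol. 42, 1893.

[12] M. Hairer and J. C. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
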